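\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\factor}{\lceil 1/\eps\rceil}
\newcommand{\REF}{\ensuremath{\mathrm{REF}}}
\newcommand{\EXP}{\ensuremath{\mathrm{EXP}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{A Reduction from $\eps$-Clairvoyant to Clairvoyant\\ Weighted Flow Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend $\eps$-clairvoyant flow time scheduling on a single machine to arbitrary job weights. Every locally $\rho$-competitive clairvoyant algorithm yields an $O(\rho/\eps)$-competitive $\eps$-clairvoyant algorithm. The reduction is explicit if some positive lower bound on the job sizes is known, and is obtained as a limit otherwise. It gives a deterministic competitive ratio of $O(\eps^{-1}\log(2\min\{W,P,D\}))$, where $W$, $P$, and $D$ are the weight, size, and density ratios. For unit weights, we show that no randomized algorithm beats the ratio $\factor$ of Shortest Lower-Bound First.
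\end{abstract}

\section{Introduction}

Jobs are released over time to a single machine that may preempt them. Job $j$ has a release time $q_j$, a size $p_j>0$, and a weight $w_j>0$ that is announced at time $q_j$. The goal is to minimize the weighted flow time $\sum_j w_j(C_j-q_j)$, where $C_j$ is the completion time of $j$. An \emph{$\eps$-clairvoyant} algorithm~\cite{YT17} learns $p_j$ only after it has run $j$ for $(1-\eps)p_j$ time units. The case $\eps=1$ is the clairvoyant model.

For unit weights, Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai~\cite{GKLSY25} proved that Shortest Lower-Bound First (SLF) is $\factor$-competitive. They simplified the proof in~\cite{GKLSY26a}, and in~\cite{GKLSY26b} they gave an algorithm that also tolerates approximate sizes. These results do not cover weights. The logarithmic guarantees for weighted flow time in~\cite{BD07,AT18,ALT21} require the size of a job, or an estimate of it, on arrival. Even then, no constant ratio is possible~\cite{BC09,Lin26}. We are not aware of earlier work on weighted flow time in this model for $0<\eps<1$. Further background can be found in~\cite{GKLSY25}.

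Since the clairvoyant algorithm SRPT is optimal for unit weights, the guarantee of SLF says that learning the sizes late costs a factor of $\factor$. We show that it costs $O(1/\eps)$ for arbitrary weights.

A job is \emph{active} if it is released and unfinished. Let $w^*(t)$ be the smallest active weight at time $t$ over all schedules. An algorithm is \emph{locally $\rho$-competitive} if its expected active weight is at most $\rho\, w^*(t)$ at every time $t$. Such an algorithm is $\rho$-competitive, because weighted flow time is the integral of the active weight. A class of instances is \emph{closed} if it is preserved by deleting jobs, changing release times, and scaling all sizes by a common factor. Randomized algorithms face an oblivious adversary.

\begin{theorem}\label{thm:main}
Let $\cA$ be a clairvoyant algorithm that is locally $\rho$-competitive on a closed class $\cC$. For every $\eps\in(0,1]$, there is an $\eps$-clairvoyant algorithm that is locally $O(\rho/\eps)$-competitive on $\cC$. It depends only on $\cA$ and $\eps$, and it is deterministic if $\cA$ is.
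\end{theorem}

The hidden constant is absolute. The algorithm is explicit when it is given any positive lower bound on the sizes, and this bound does not enter the ratio. Without such a bound, we obtain it by a nonconstructive limit, and it may then share the machine among jobs, as SLF does.

Let $W$, $P$, and $D$ be the ratios between the largest and smallest weight, size, and density $w_j/p_j$. An upper bound on any of them defines a closed class.

\begin{corollary}\label{cor:log}
For every $\eps\in(0,1]$, there is a deterministic $\eps$-clairvoyant algorithm for weighted flow time with competitive ratio $O(\eps^{-1}\log(2\min\{W,P,D\}))$. It does not need to know $W$, $P$, or $D$.
\end{corollary}

For the parameter $W$, the locality assumption can be dropped. For constant $\eps$, the reduction therefore attains the best possible dependence on $W$.

\begin{corollary}\label{cor:opt}
Let $\rho_\eps(W)$ be the infimum of the competitive ratios of deterministic $\eps$-clairvoyant algorithms on instances of weight ratio at most $W$. For every $\eps\in(0,1]$,
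\[
\max\{\rho_1(W),\factor\}\le\rho_\eps(W)\le O(\rho_1(W)/\eps).
\]
The same holds if all the infima range over randomized algorithms.
\end{corollary}

For randomized algorithms, the lower bound $\factor$ is new. The previous bound was $\Omega(1/\eps)$ \cite{GKLSY25,GKLSY26b}, which left open whether randomization can improve on SLF.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1]$, every randomized $\eps$-clairvoyant algorithm has competitive ratio at least $\factor$, even for unit weights.
\end{theorem}

Thus the factor $1/\eps$ in Theorem~\ref{thm:main} is necessary for $\rho=1$. We do not optimize its constant, and we leave open the exact order of $\rho_\eps(W)$ when $W$ and $1/\eps$ both grow.

\subsection{Technical Overview}

Call the first $(1-\eps)p_j$ units of job $j$ its \emph{head} and the rest its \emph{tail}. We schedule the heads online so that, for each time $t$, the tails can be scheduled \emph{offline} in the unused time with an active weight of $O(w^*(t)/\eps)$ at $t$. The tails form a clairvoyant instance, which we hand to $\cA$. The heads follow a simulated reference schedule, whose design and analysis rest on two ideas.

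\paragraph{Masses instead of Weights.}
The reference schedule sorts jobs into levels by elapsed time per unit of weight, a weighted form of the multilevel feedback used in~\cite{GKLSY26b}. As in the algorithm of Chekuri, Khanna, and Zhu~\cite{CKZ01}, a heavy job may run while lighter jobs of higher density wait, provided that they are light in total. By~\cite{BC09}, we cannot hope to bound the active weight of this schedule by $O(w^*(t)/\eps)$. We therefore let some nearly finished jobs count as zero, and call the resulting quantity \emph{mass}. We bound the mass, and then show that an offline schedule can complete enough of the massless jobs.

\paragraph{Freezing up to Lighter Jobs.}
The analysis in~\cite{GKLSY26a} uses times after which the current unknown jobs are frozen, that is, not processed again before $t$. With weights, jobs that wait for a heavy job may still be processed later, and they can pass the advantage of the optimum on to further jobs. We show that after the last work on any job $i$, there is a time at which all jobs are frozen except for strictly lighter ones of total mass at most $2w_i$. The losses along such a chain form a geometric series, so they do not grow with the number of distinct weights.

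\section{The Reference Schedule}\label{sec:ref}

We write $e_j$ and $r_j=p_j-e_j$ for the elapsed and remaining time of job $j$. The job is \emph{known} once its head is complete, and \emph{unknown} before. Algorithms are given $\eps$. In this section we assume that $\eps\le 1/2$, that all weights are powers of two, and that we are given a power of two $\delta$ with $p_j\ge\delta$ for all $j$.

The reference schedule \REF{} gives each active job $j$ a \emph{level} $\ell_j\in\mathbb Z$ and a \emph{mass} $m_j\in\{0,w_j\}$. On release, $2^{\ell_j}w_j=\delta$ and $m_j=w_j$. The active jobs form a list, sorted from front to back by nonincreasing level. A job that enters a level is placed in front of all other jobs of that level.

\begin{defn}[Slack]
Number the jobs $1,2,\dots$ from the front. The \emph{slack} of the prefix that ends at job $x$ is given by $\theta_0=0$ and, for $x\ge1$,
\begin{equation}\label{eq:slack}
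\theta_x=\max\{w_x,\ \theta_{x-1}-m_x\}=\max_{1\le y\le x}\Bigl(w_y-\sum_{y<z\le x}m_z\Bigr).
\end{equation}
Job $x$ is \emph{eligible} if $w_x\ge\theta_{x-1}$.
\end{defn}

The first job is always eligible. Put $h_j=\frac{\eps}{4}2^{\ell_j}w_j$. At every time, \REF{} processes the last eligible job $j$ and applies the following rules.
\begin{enumerate}
\item If $e_j$ reaches $2^{\ell_j+1}w_j$ and $j$ is still unknown, then $\ell_j$ increases by one.
\item If $r_j$ reaches $h_j$, then $j$ is \emph{tested}. Let $G(j)$ be the set of massless active jobs $i$ with $w_i=w_j$ such that the jobs of weight at most $w_j$ between $i$ and $j$ have total mass less than $w_j/2$. If $\sum_{i\in G(j)}r_i\le h_j$, then $m_j$ becomes $0$. Otherwise $j$ keeps its mass until it completes.
\item If $j$ completes, it leaves the list.
\end{enumerate}
We always have $p_j\ge 2^{\ell_j}w_j$, so the tail of $j$ has length at least $4h_j$. Hence a job is known before it is tested, and \REF{} is $\eps$-clairvoyant. Only the processed job can change its level or mass. A promotion moves a job forward, and known jobs do not move.

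We record two groups of properties. For a power of two $w$, a set of active jobs is \emph{$w$-small} if each of them has weight at most $w/2$ and their total mass is at most $2w$. The empty set is also called $0$-small.

\begin{observation}\label{obs:scan}
Let $j$ be the processed job and let $w$ be a power of two.
\begin{enumerate}[(i),nosep]
\item We have $\theta_j=w_j$, the slack does not increase behind $j$, and all jobs behind $j$ are lighter than $j$.
\item If a prefix contains $j$ and has slack at most $w$, then the jobs outside it form a $w$-small set.
\item If $x\le y$, $w_x\ge w$, and $\theta_y\le w/2$, then the jobs of weight less than $w$ among $x+1,\dots,y$ have total mass at least $w/2$.
\end{enumerate}
\end{observation}

\begin{proof}
Job $j$ is eligible, and each later job $x$ has $w_x<\theta_{x-1}$. This gives (i) and the weight bound in (ii). For the mass bound, consider the jobs outside the prefix. Those with $\theta_x=\theta_{x-1}-m_x$ have total mass at most $w$. Each of the others has $\theta_x=w_x$, so all jobs behind it are lighter. Their weights are thus distinct powers of two below $w$, with sum at most $w$.

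For (iii), take the last job of weight at least $w$ among $x,\dots,y$. The slack there is at least $w$, and each subsequent job lowers it by at most its mass.
\end{proof}

\begin{observation}\label{obs:known}
The following statements hold at all times.
\begin{enumerate}[(i),nosep]
\item A job $j$ at level $\ell$ has $e_j\le4\cdot2^\ell w_j$. An untested job has $r_j\ge h_j$, and a massless job has $r_j\le h_j$.
\item If $i$ is known and a job $j$ of the same weight is behind it, then $i$ became known before $j$ was released and has not been processed since that release. In particular, the jobs of $G(j)$ are not processed while $j$ is active.
\item For a power of two $w$, the massless active jobs of level at most $\ell$ and weight at most $w/2$ have total remaining time at most $\frac\eps2 2^\ell w$.
\end{enumerate}
\end{observation}

\begin{proof}
An unknown job has $e_j\le2^{\ell+1}w_j$ and $r_j>\eps p_j\ge4h_j$. A known job has $(1-\eps)p_j\le2^{\ell+1}w_j$. Together with $\eps\le1/2$ and Rule~2, this gives (i).

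For (ii), job $i$ has not moved since it became known, and $j$ only moves forward. So from that moment on, $j$ was behind $i$ whenever it was active. The claim follows from Observation~\ref{obs:scan}(i), since $i$ was being processed when it became known.

In the situation of (ii), $j$ would be in front of $i$ had it entered the level of $i$. Hence there is at most one known job of each level and weight. Summing $h_j$ over the levels and weights in (iii) gives at most $\frac\eps4\cdot2^{\ell+1}\cdot w$.
\end{proof}

\section{Analysis}

The following lemma is the core of the reduction.

\begin{lemma}[Exploration Lemma]\label{lem:explore}
Let $\eps\le1/2$, and allow arbitrary positive weights and sizes. There is a deterministic $\eps$-clairvoyant rule \EXP{} that processes only heads and has the following property. For every instance and every time $t$, some schedule $S_t$ processes the heads exactly as \EXP{} does until $t$ and has active weight $O(w^*(t)/\eps)$ at time $t$.
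\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps>1/2$, we ignore the size of each job until half of it is processed. So assume $\eps\le1/2$.

Run \EXP{}, and let $f(t)$ be the capacity that it leaves unused during $[0,t]$. Simulate $\cA$ on the clock $f$. When job $j$ becomes known at time $\tau$, release to $\cA$ a job of size $\eps p_j$ and weight $w_j$ at clock time $f(\tau)$. Spend the unused capacity on the tails as $\cA$ directs. This is feasible online, because the schedule of $\cA$ up to $f(t)$ depends only on jobs released before $f(t)$, and those are known before $t$.

Fix $t$, and let $I_t$ be the instance formed by the tails of the jobs known by time $t$. It belongs to $\cC$ and does not depend on the random choices of $\cA$. Let $u$ and $v$ be the weights of the unknown and known jobs that are active in $S_t$ at time $t$. Read on the clock $f$, the work of $S_t$ on tails is a schedule for $I_t$ with active weight $v$ at $f(t)$. The expected active weight of our algorithm is therefore at most $u+\rho v\le\rho(u+v)=O(\rho\, w^*(t)/\eps)$.
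\end{proof}

It remains to prove Lemma~\ref{lem:explore}. We keep the assumptions of Section~\ref{sec:ref} until Section~\ref{sec:limit}. Fix a time $t$ at which \REF{} has an active job; at other times we can take $S_t=\REF$.

\paragraph{Terminology.}
Let $O$ be the set of jobs that are active at $t$ in a schedule attaining $w^*(t)$. Let $M$ be the total mass in \REF{} at time $t$.

We divide the current busy period of \REF{}, up to time $t$, into finitely many \emph{steps}. A step either releases one job, or processes one job while the list and the masses stay fixed and then applies any rule that is due. Let \emph{state $s$} be the situation after $s$ steps, and let $t_s$ be its time. The list is empty in state $0$, and the final state includes all events at time $t$. We disregard jobs of other busy periods and everything that happens after $t$.

The jobs outside $O$ that are released after state $s$ can all be completed by $t$, so their total size is at most $t-t_s$. Since \REF{} is busy throughout $[t_s,t]$, we obtain the standard excess inequality (cf.~\cite{GKPW26}):
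\begin{equation}\label{eq:excess}
\sum_{\substack{j\notin O\\ \text{released after } s}} r_j(t)\ \le\ \text{time spent after $s$ on jobs that are active in $s$ or lie in $O$.}
\end{equation}

We prove two bounds.

\begin{lemma}[Mass Lemma]\label{lem:mass}
We have $M\le(112/\eps+9)\,w^*(t)$.
\end{lemma}

\begin{lemma}[Completion Lemma]\label{lem:complete}
Some schedule processes the heads exactly as \REF{} does until $t$ and has active weight at most $9M+2w^*(t)$ at time $t$.
\end{lemma}

\subsection{Freezing Lemma}

For a job $i$ that is processed in some step, let $\lambda_i$ be its level during the last such step.

\begin{lemma}[Freezing Lemma]\label{lem:freeze}
Let $i$ be such a job, and let $H(s)$ be the prefix of jobs of level at least $\lambda_i$ in state $s$. There is a state $s_i$ after the last step that processes $i$ such that
\begin{enumerate}[(i),nosep]
\item $H(s_i)$ has slack at most $w_i$,
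\item the other active jobs in state $s_i$ form a $w_i$-small set, and
\item no job of $H(s_i)$ is processed after state $s_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a state \emph{open} if it satisfies (i) and (ii). We first show:
\begin{quote}
$(*)$ If $H(s)$ has slack at most $w_i$ and the next step processes a job $j\in H(s)$, then state $s+1$ is open.
\end{quote}
The jobs outside $H(s)$ form a $w_i$-small set by Observation~\ref{obs:scan}(ii), and the step does not affect them. Let $F$ be the prefix in front of $j$. Its slack is at most $w_j$, and $F$ followed by $j$ has slack exactly $w_j$. The step replaces the latter prefix either by $F$, or by $F$ with $j$ inserted at some position and possibly with a smaller mass. By the last expression in~\eqref{eq:slack}, the result has slack at most $w_j$. The rest of $H(s)$ is unchanged, and the recursion in~\eqref{eq:slack} is monotone in $\theta_{x-1}$. So the slack of $H(s+1)$ is at most that of $H(s)$, which proves $(*)$.

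By Observation~\ref{obs:scan}(i), statement $(*)$ applies to the last step that processes $i$. Hence an open state follows this step. Let $s_i$ be the last open state.

Suppose that (iii) fails. Let $s\ge s_i$ be the first state whose next step processes a job $j\in H(s_i)$. Then $H(s)$ arises from $H(s_i)$ by inserting further jobs. Compare the recursion~\eqref{eq:slack} in the two states, starting at $j$. The slack at $j$ equals $w_j$ in state $s$ and is at least $w_j$ in state $s_i$. Behind $j$, an inserted job does not increase the slack in state $s$, by Observation~\ref{obs:scan}(i). Every other job applies the same monotone map in both states. So the slack of $H(s)$ is at most that of $H(s_i)$, which is at most $w_i$. By $(*)$, state $s+1$ is open, contrary to the choice of $s_i$.
\end{proof}

\subsection{Mass Lemma}

Consider a job $j$ of positive mass at time $t$. Its \emph{support} is $\{j\}$ if it is untested, and $G(j)$ otherwise. By Rule~2 and Observation~\ref{obs:known}, the support consists of active jobs of weight $w_j$ whose total remaining time at $t$ is at least $h_j$.

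Suppose that $j$ and $j'$ are tested jobs of equal weight and positive mass, with $j$ in front of $j'$. By Observation~\ref{obs:known}(ii), job $j$ was already in place when $j'$ was tested. Since $m_j=w_j$, all of $G(j')$ lies behind $j$. The same observation shows that
\begin{equation}\label{eq:order}
G(j),\quad j,\quad G(j'),\quad j'\qquad\text{were released in this order.}
\end{equation}
Since the sets $G(j)$ contain only massless jobs, it follows that all supports are disjoint.

Let $\cM$ be the set of jobs of positive mass at $t$ whose support avoids $O$. By disjointness,
\begin{equation}\label{eq:drop}
M\le w(\cM)+w^*(t).
\end{equation}
Let $\cM_s$ consist of those $j\in\cM$ for which some job of the support is released by state $s$. Put $Z(s)=w(\cM_s)$, and let $X(s)$ be the weight of the jobs of $O$ released by state $s$. In this subsection, $\ell_j$ denotes the level at time $t$.

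\begin{lemma}\label{lem:low}
For every processed job $i$, the jobs $j\in\cM_{s_i}$ with $\ell_j<\lambda_i$ have total weight at most $4w_i$.
\end{lemma}

\begin{proof}
Those that are released by state $s_i$ have positive mass in that state and lie outside $H(s_i)$. By Lemma~\ref{lem:freeze}(ii), they weigh at most $2w_i$ in total.

Each remaining job $j$ is released after $s_i$, while some $a\in G(j)$ is active in $s_i$. By~\eqref{eq:order}, there is at most one such $j$ of each weight. It thus suffices to show $w_j\le w_i$.

Otherwise $w_a=w_j\ge2w_i$, so $a\in H(s_i)$. By Lemma~\ref{lem:freeze}(i) and Observation~\ref{obs:scan}(iii), the lighter jobs behind $a$ in $H(s_i)$ have mass at least $w_j/2$. Neither they nor $a$ are processed again, and $j$ stays below level $\lambda_i$. So they lie between $a$ and $j$ when $j$ is tested. This contradicts $a\in G(j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
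Put $\mu=16/\eps$. Let $N(s)$ be the set of jobs that are active in state $s$ and processed later. Call a pair $(s,w)$ \emph{good} if $N(s)$ is $w$-small in state $s$ and
\begin{equation}\label{eq:good}
Z(s)+(6\mu+4)\,w\le(7\mu+8)\,X(s).
\end{equation}
The pair $(0,0)$ is good. Fix a good pair $(s,w)$ with $s$ as large as possible. We show that $\cM=\cM_s$. The lemma then follows from~\eqref{eq:drop} and~\eqref{eq:good}.

We bound the right side of~\eqref{eq:excess} by choosing \emph{sources} $i$ with \emph{demands} $d_i$:
\begin{itemize}[nosep]
\item each processed job of $O$ that is released after state $s$, with $d_i=w_i$;
\item each job of $N(s)$ that has positive mass in state $s$, with $d_i=w_i$;
\item one job of highest level among the other jobs of $N(s)$, if there are any, with $d_i=w$.
\end{itemize}
Sources of the last two kinds have total demand at most $3w$. By Observation~\ref{obs:known}(i), a source of the first two kinds receives at most $4\cdot2^{\lambda_i}d_i$ units of processing. By Observation~\ref{obs:known}(iii), the same expression for the third kind bounds the remaining time of all massless jobs of $N(s)$ together. The left side of~\eqref{eq:excess} includes the supports of all jobs in $\cM\setminus\cM_s$. Hence
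\begin{equation}\label{eq:volume}
\sum_{j\in\cM\setminus\cM_s}2^{\ell_j}w_j\ \le\ \mu\sum_{\text{sources } i}2^{\lambda_i}d_i.
\end{equation}

Let $i$ be a source. It is processed after state $s$, so $s_i>s$. By Lemma~\ref{lem:freeze}, the set $N(s_i)$ is $w_i$-small. Therefore $(s_i,w_i)$ violates~\eqref{eq:good}. Put $\Delta_i=X(s_i)-X(s)$. We have $w_i\le\Delta_i$ for the first kind of source and $w_i\le w/2$ for the others. Using $w_i\le\Delta_i+w/2$, we get
\begin{equation}\label{eq:gain}
Z(s_i)-Z(s)-4w_i>(7\mu+8)\Delta_i+(6\mu+4)w-(6\mu+8)w_i\ge\mu(\Delta_i+3w).
\end{equation}

Now fix an integer $\lambda$ such that some source has $\lambda_i\ge\lambda$. Among these sources, choose $i$ with the largest $s_i$. All of them are released by state $s_i$, so their total demand is at most $\Delta_i+3w$. Lemma~\ref{lem:low} and~\eqref{eq:gain} give
\[
\sum_{\substack{j\in\cM\setminus\cM_s\\ \ell_j\ge\lambda}}w_j\ \ge\ Z(s_i)-Z(s)-4w_i\ >\ \mu\sum_{\substack{\text{sources } i'\\ \lambda_{i'}\ge\lambda}}d_{i'}.
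\]
For all other $\lambda$, the rightmost sum is zero. Multiply the outer sums by $2^{\lambda-1}$ and add over all $\lambda\in\mathbb Z$. If there is a source, the result contradicts~\eqref{eq:volume}. So there is none, and~\eqref{eq:volume} yields $\cM=\cM_s$.
\end{proof}

\subsection{Completion Lemma}

We first bound the weight of a single job.

\begin{observation}\label{obs:max}
Every job that is active in \REF{} at time $t$ has weight at most $\max\{w^*(t),2M\}$.
\end{observation}

\begin{proof}
Let $w$ be its weight, and call a job \emph{heavy} if its weight is at least $w$. Let $s$ be the last state without an active heavy job. If only heavy jobs are processed after $s$, then the heavy jobs released after $s$ have total size more than $t-t_s$. One of them lies in $O$, so $w\le w^*(t)$.

Otherwise, consider the last step that processes a job $x$ that is not heavy. A heavy job is active then. By Observation~\ref{obs:scan}(i), it is in front of $x$, and the slack just before $x$ is at most $w_x\le w/2$. By Observation~\ref{obs:scan}(iii), the jobs in front of $x$ that are not heavy have mass at least $w/2$. They are not processed again, so $w\le2M$.
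\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Go through the jobs that are active and massless at time $t$, in the reverse of the order in which they became known. If the current job $j$ has not been absorbed, declare it \emph{held}. It then \emph{absorbs} those of the following jobs that are not yet absorbed:
\begin{enumerate}[(a),nosep]
\item the jobs of $G(j)$;
\item the massless jobs behind $j$ that became known before $j$.
\end{enumerate}
The jobs in (a) also became known before $j$, by Observation~\ref{obs:known}(ii). Their total remaining time is at most $h_j$, because $j$ lost its mass. The jobs in (b) were behind $j$ when $j$ became known, so they are lighter than $j$. By Observation~\ref{obs:known}(iii), their total remaining time is at most $2h_j$.

By time $t$, \REF{} has spent at least $\eps p_j-h_j\ge3h_j$ time units on the tail of $j$. The jobs absorbed by $j$ were known during all of this work. We redirect as much of it as is needed to complete them. Doing so for every held job gives a feasible schedule that treats the heads as \REF{} does. At time $t$, only the held jobs and the jobs of positive mass are active in it.

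It remains to bound the weight of the held jobs. By (b), they appear in the list in the order in which they became known. Let $j$ and $j'$ be consecutive held jobs, with $j$ in front. We claim that if $w_{j'}\le w_j$, then the mass between them at time $t$ is at least $w_j/2$.
\begin{itemize}
\item Suppose $w_{j'}=w_j$. By Observation~\ref{obs:known}(ii), job $j$ was massless when $j'$ was tested. It is not in $G(j')$, since it was not absorbed. So at that test, jobs of weight at most $w_j$ and total mass at least $w_j/2$ lay between them. By Observation~\ref{obs:scan}(i), these are not processed while $j'$ is active.
\item Suppose $w_{j'}<w_j$. Among the steps starting with the one in which $j'$ becomes known, take the last that processes $j'$ or a job lighter than $j$ between $j$ and $j'$. Let $x$ be the job processed. The slack just before $x$ is at most $w_j/2$. By Observation~\ref{obs:scan}(iii), the jobs lighter than $j$ between $j$ and $x$ have mass at least $w_j/2$. By the choice of the step, they are not processed again.
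\end{itemize}

Split the sequence of held jobs into maximal runs of strictly increasing weight. Each run weighs at most twice as much as its last job. By the claim, the last jobs of all runs but the final one weigh at most $2M$ in total. Observation~\ref{obs:max} bounds the last job of the final run. The active weight of the new schedule is thus at most
\[
M+2\bigl(2M+\max\{w^*(t),2M\}\bigr)\le9M+2w^*(t).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}\label{sec:limit}

Round each weight up to a power of two. This at most doubles $w^*(t)$.

Given a lower bound $\delta$ on the sizes, which we may take to be a power of two, let $\EXP^\delta$ simulate \REF{} and carry out only its work on heads. The simulation is possible because each job becomes known at the same time as in \REF{}, and work on known jobs reveals nothing new. Lemmas~\ref{lem:mass} and~\ref{lem:complete} give a schedule $S_t^\delta$ as required, with a constant that does not depend on $\delta$.

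To dispense with $\delta$, fix a nonprincipal ultrafilter on $\{2^{-n}:n\in\mathbb N\}$. We say that a property holds for \emph{most} $\delta$ if it holds on a set in the ultrafilter. On each instance, most $\delta$ are valid lower bounds. Define \EXP{} and $S_t$ by taking the pointwise limits, along the ultrafilter, of the elapsed-time functions of $\EXP^\delta$ and $S^\delta_t$.

A schedule is a family of nondecreasing functions $e_j\le p_j$ that vanish until $q_j$ and satisfy $\sum_j(e_j(\tau')-e_j(\tau))\le\tau'-\tau$ for $\tau\le\tau'$. These conditions pass to the limit, as does agreement on the heads. There are finitely many jobs, so for most $\delta$ the schedule $S^\delta_t$ completes one and the same set of jobs by time $t$. Then $S_t$ completes this set as well, and obeys the same weight bound.

Finally, we check that \EXP{} is $\eps$-clairvoyant. Run it on an instance $I$ until time $\tau$, and let $I'$ be consistent with its observations. That is, the jobs released by $\tau$ have the same release times and weights in both instances, and each satisfies $p_j=p'_j$ or $e_j(\tau)<(1-\eps)\min\{p_j,p'_j\}$. For most $\delta$, these finitely many strict inequalities also hold for $\EXP^\delta$ on $I$, and $\delta$ is valid for both instances. For such $\delta$, the rule $\EXP^\delta$ acts identically on $I$ and $I'$ until $\tau$. Hence so does \EXP{}.\qed

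\section{Consequences and Lower Bound}

We begin with the usual passage from global to local guarantees by a stream of short jobs~\cite{BLMP06,BC09,Lin26}.

\begin{lemma}\label{lem:flood}
Let $\eps\in(0,1]$, and suppose that a possibly randomized $\eps$-clairvoyant algorithm is $\rho$-competitive on instances of weight ratio at most $W$. On such an instance with smallest weight $v$, its expected active weight at any time $t$ is at most $\rho(w^*(t)+v)$.
\end{lemma}

\begin{proof}
Delete the jobs released after $t$, and let $Y$ be the total weight of the others. We may assume $Y>0$. For $\eta>0$, let $Y_\eta$ be the weight of the algorithm's jobs with remaining time at least $\eta$ at $t$. Put $d=\eta v/Y$. For a multiple $L$ of $d$, add jobs of size $d$ and weight $v$ at times $t,t+d,\dots,t+L-d$.

The active weight of the algorithm is at least $Y_\eta$ throughout $[t,t+L)$. Indeed, completing a job counted by $Y_\eta$ takes at least $\eta$ time units, and from then on at least $\eta/d$ added jobs are active. These weigh at least $Y$. An offline schedule can attain $w^*(t)$ and then run each added job on arrival, at cost $L(w^*(t)+v)$ plus a term independent of $L$. Letting $L\to\infty$ gives $\mathbb E[Y_\eta]\le\rho(w^*(t)+v)$. Now let $\eta\to0$.
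\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use memoryless sizes, as in~\cite{MPT94,GKLSY25}, and repeat the construction at decreasing scales, as in~\cite{BC09,Lin26}. To obtain the exact constant, we end each round when the optimum has just one job of that round left.

The case $\eps=1$ is trivial. Otherwise let $k=\factor-1$, so that $1\le k<1/\eps$. Fix a $\rho$-competitive algorithm for unit weights. Let $a_m$ be the supremum of its expected number of active jobs at time $t$, over all unit-weight instances and times with $w^*(t)\le m$. By Lemma~\ref{lem:flood}, $a_m\le\rho(m+1)$. We show that $a_{m+1}\ge a_m+k+1$, which implies $\rho\ge k+1=\factor$.

Take an instance and a time $t$ with $w^*(t)\le m$, and delete the jobs released after $t$. At time $t$, release $n>k$ new jobs. Their heads have lengths $\kappa u_j$, where $\kappa>0$ and the $u_j$ are independent exponential variables of mean $1$. Let $p_{\max}$ be the largest new size, and put $t'=t+\sum_{j\text{ new}}p_j-p_{\max}$. All new jobs but the largest fit into $[t,t']$, so $w^*(t')\le m+1$.

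Let $\sigma\ge t$ be the first time at which at most $k$ new jobs are active in the algorithm. Fix a new job $j$, the other sizes, and the random choices of the algorithm. While $j$ is unknown, the run does not depend on $u_j$. So there is a value $y_j\in[0,\infty]$, independent of $u_j$, such that $\sigma$ is finite and $j$ is unknown at $\sigma$ exactly if $u_j>y_j$. In that case $\kappa(u_j-y_j)$ units of its head remain. For every $x>0$, memorylessness gives
\[
\Pr[\sigma<\infty\text{ and some new head has at least $\kappa x$ left at }\sigma]\le\sum_j e^{-x}\Pr[u_j>y_j]\le ke^{-x}.
\]

At time $t'$, the new jobs have total remaining time at least $p_{\max}$. If $\sigma\le t'$, one of them therefore has at least $p_{\max}/k$ left at $\sigma$, of which at least $(1/k-\eps)p_{\max}$ belongs to its head. Moreover, $p_{\max}\ge\frac\kappa2\ln n$ except with probability at most $(1-n^{-1/2})^n\le e^{-\sqrt n}$. Hence
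\[
\Pr[\sigma\le t']\le e^{-\sqrt n}+k\,n^{-(1/k-\eps)/2}.
\]
This bound does not depend on $\kappa$ and tends to zero as $n$ grows.

Given $\xi>0$, choose $n$ such that, in expectation, at least $k+1-\xi$ new jobs are active at $t'$. Since $t'-t$ is proportional to $\kappa$, we can then choose $\kappa$ so small that, in expectation, at most $\xi$ old jobs complete during $(t,t']$. For some outcome of the new sizes, the expected number of active jobs at $t'$ thus exceeds that of the original instance at $t$ by at least $k+1-2\xi$. Taking the supremum and letting $\xi\to0$ gives $a_{m+1}\ge a_m+k+1$.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
A clairvoyant algorithm can simulate an $\eps$-clairvoyant one. Together with Theorem~\ref{thm:lower}, this gives the lower bound.

For the upper bound, let $\cA$ be clairvoyant and $\rho$-competitive for weight ratio at most $W$. By giving unused capacity to active jobs, we may assume that $\cA$ never idles needlessly. Then it has no active job when $w^*(t)=0$. At all other times, $w^*(t)$ is at least the smallest weight. By Lemma~\ref{lem:flood}, $\cA$ is locally $2\rho$-competitive, and Theorem~\ref{thm:main} applies.
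\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Azar and Touitou~\cite{AT18} give a deterministic clairvoyant algorithm that is not told $W$, $P$, or $D$. They prove that at every time, its active weight is $O(\log(2\min\{W,P,D\}))$ times that of a benchmark schedule. They take the benchmark to be optimal, but their argument uses only that it never idles needlessly. It therefore applies to a schedule attaining $w^*(t)$, so their algorithm is locally competitive in our sense. Apply Theorem~\ref{thm:main} to it.
\end{proof}

\end{document}
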